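# Optimal Estimation of Shared Singular Vectors under Arbitrary Unshared Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$ noisy matrices with $n$ rows whose signals have $r$ left singular vectors in common. Existing optimal procedures find these vectors through a gap in the spectrum of the stacked matrix, or by intersecting low-dimensional column spaces. We ask how well they can be found from the sole fact that they are singular vectors of every signal. The unshared parts may have full rank, any size and any relative position. We introduce a separation $\Delta$ that is positive exactly when there is no further shared vector. Under Gaussian noise, for $2\le k\le n^2$, a polynomial-time estimator attains squared Frobenius $\sin\Theta$ error of order $nr(\Delta^2+nk)/\Delta^4$. It uses no oracle and does not know $\Delta$, and the bound has no logarithmic factor or condition number. A matching minimax lower bound holds when $r\le n/2$ and each matrix has at least $n$ columns. In that case the statistical and computational thresholds coincide at $\Delta^2\asymp n\sqrt k$.

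## I. Introduction

The singular vectors of one noisy matrix can be estimated when their singular values stand apart from the rest of the spectrum, and sharp bounds of this kind are well known [1]. In data integration, several matrices are observed and the target is the part they have in common.

Ma and Ma [2] study matrices that share some of their left singular vectors. They prove that the SVD of the stacked matrix (Stack-SVD) is rate-optimal under complete sharing. Under partial sharing, their optimal estimator needs an eigen-gap wherever the stacked spectrum switches between shared and unshared vectors, and an oracle that supplies the positions of the shared ones. Their tracing algorithm replaces the oracle when the unshared vectors are mutually orthogonal and all singular values are well separated. They leave non-orthogonal tracing open.

Later work has followed two directions. Baharav et al. [3] find the optimal weights for stacking low-rank matrices, and Agterberg [4] determines statistical and computational limits for symmetric low-rank matrices with a fully common subspace. In the JIVE model [5], the target is instead an intersection of column spaces. Yang and Ma [6] show that the error of the AJIVE estimator need not vanish as matrices are added. Song, Yang and Ma [7] obtain the minimax rate for two low-rank matrices of comparable ranks, each strong enough to be estimated alone. Yoon et al. [8] treat two spiked covariance matrices, in a model descended from partial common principal components [9]. The guarantees in [2]–[8] rest on low-rank structure. Those for randomized joint diagonalization [10] allow full rank, but require all eigenvectors to be nearly shared.

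The definition used in [2] suggests a different question. Being a singular vector of several matrices at once is a strong constraint, even when every column space is the whole space and no stacked spectrum has a gap. *Is this constraint alone enough to find the shared vectors, and at what statistical and computational cost?*

We observe
$$Y_i=X_i+Z_i\in\mathbb R^{n\times p_i},\qquad i=1,\dots,k,\qquad 2\le k\le n^2,$$
where all noise entries are independent $N(0,1)$. Floors $s_1,\dots,s_k\ge0$ are given. A unit vector is *shared* if, for every $i$, it is an eigenvector of $X_iX_i^T$ with eigenvalue at least $s_i^2$. We assume that the columns of $U=(u_1,\dots,u_r)\in\mathbb O(n,r)$ are shared, where $1\le r<n$ is known. The signals are otherwise unrestricted.

The paper makes three contributions.

- We determine the minimax rate for estimating $U$ in terms of a separation $\Delta$ that measures identifiability directly. Both $r$ and $k$ may grow with $n$.
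- We attain this rate in polynomial time, without an oracle, an eigen-gap, orthogonality or a rank bound.
- We prove a uniform inequality for random commutators that has no logarithmic loss. It allows the noise to be averaged across matrices even though their unshared parts are unrelated.

Section II states the bounds and compares them with earlier results. Section III constructs the estimator, and Section IV discusses limitations. Proofs are in the Appendix.

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The set $\mathbb O(n,r)$ consists of the $n\times r$ matrices with orthonormal columns. Put $P=UU^T$, $P_\perp=I-P$ and $[B,S]=BS-SB$. The letters $c,C$ denote positive absolute constants. A random vector $\xi$ is *sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{C\|v\|^2}$ for all $v$. For this purpose, a tuple of matrices is the vector of all its entries.

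For tuples $B=(B_i)$ and $B'=(B_i')$ of symmetric matrices and a unit vector $w$, define
$$a_B(w)=(w^TB_iw)_i,\qquad H_B(a)=\sum_i(B_i-a_iI)^2,\qquad V_B(w)=\min_a w^TH_B(a)w,$$
$$\mathcal L_{B,B'}(S)=\sum_i\langle[B_i,S],[B_i',S]\rangle,\qquad \mathcal L_B=\mathcal L_{B,B}.$$
Expanding the squares gives, for unit vectors $u$ and $w$,
$$w^TH_B(a)w=V_B(w)+\|a-a_B(w)\|^2,\tag{1}$$
$$\mathcal L_B(wu^T)=V_B(w)+V_B(u)+\|a_B(w)-a_B(u)\|^2.\tag{2}$$

## II. Rate-Optimal Estimation with Arbitrary Unshared Singular Vectors

### A. Minimax upper and lower bounds

Set $N_i=400(n+p_i)$ and
$$T_i=(X_iX_i^T+N_iI)^{1/2}-(s_i^2+N_i)^{1/2}I.$$
Singular values $\sigma>\sigma'$ of $X_i$ become eigenvalues of $T_i$ at distance of order $(\sigma^2-\sigma'^2)/\sqrt{\sigma^2+n+p_i}$. This is the usual signal scale for left singular vectors [1]. Define the *separation* by
$$\Delta^2(X)=\min_{\|w\|=1,\ U^Tw=0}\ \ \min_{a\in[0,\infty)^k}\ \sum_{i=1}^k\|T_iw-a_iw\|^2.\tag{3}$$

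We have $\Delta(X)>0$ exactly when no shared vector is orthogonal to $U$. The columns of $U$ then span all shared vectors, so the target subspace is determined by $X$. Let $\mathscr D_{r,t}$ be the set of signals in our model with $\Delta(X)\ge t$, and put
$$\psi(t)=\frac{n(t^2+nk)}{t^4}\wedge1.$$

**Theorem II.1.** *Let $\hat U$ be the output of the randomized polynomial-time Algorithm 2, whose inputs are the data, $r$ and the floors. For every signal $X$, with probability at least $1-Ce^{-n}$,*
$$\|\sin\Theta(\hat U,U)\|_F^2\le Cr\,\psi(\Delta(X)).\tag{4}$$
*Suppose also that $n\ge C$, $r\le n/2$ and $p_i\ge n$ for all $i$. Then, for every choice of floors and every $t>0$,*
$$\inf_{\tilde U}\sup_{X\in\mathscr D_{r,t}}\mathbb P\Big(\|\sin\Theta(\tilde U,U)\|_F^2\ge cr\,\psi(t)\Big)\ge\frac14,\tag{5}$$
*where the infimum is over all estimators.*

Under the conditions of (5), the loss divided by $r$ can tend to zero uniformly if and only if $t^2/(n\sqrt k)\to\infty$. For bounded $r$, the theorem also gives the optimal rate in spectral norm.

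The scale $n\sqrt k$ occurs in [4] as well. In that fully shared model it is a computational barrier, supported by low-degree evidence, while the statistical threshold is of order $n$. With arbitrary unshared structure it becomes a barrier for all estimators, and an efficient one reaches it.

### B. Comparison with the eigen-gap condition

Two examples show that a gap at the switches is neither necessary nor, without the oracle, sufficient.

*A gap is not necessary.* In $\mathbb R^3$ let $W_1=e_1e_2^T+e_2e_1^T$ and $W_2=e_1e_3^T+e_3e_1^T$. Take $k=2$, $p_1=p_2=n=3q+1$, floors at most $\gamma$, and
$$X_iX_i^T=\gamma^2\big(2I+\mathrm{diag}(0,W_i,\dots,W_i)\big).$$
The first coordinate vector is shared, and both column spaces equal $\mathbb R^n$. Every linear combination of $W_1$ and $W_2$ is singular. Hence the shared singular value has multiplicity at least $q+1$ in *every* weighted stack.

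However, $W_1$ and $W_2$ have no common eigenvector, so $\min_a\lambda_{\min}(H_W(a))$ is a positive constant. The map $x\mapsto(\gamma^2(2+x)+N_i)^{1/2}$ has slope at least $c\gamma^2/\sqrt{\gamma^2+n}$ on $[-1,1]$. Therefore $\Delta^2\ge c\gamma^4/(\gamma^2+n)$, and (4) gives consistency once $\gamma^2\gg n$.

*A gap is not sufficient.* Let $X_1=\mathrm{diag}(2t,t,0)$, and let $X_2$ be either $\mathrm{diag}(\delta,0,\delta)$ or $\mathrm{diag}(0,\delta,\delta)$. In the sense of [2], the shared vector is $e_1$ in the first case and $e_2$ in the second. For small $\delta$, every gap between squared singular values at a switch is at least $t^2$. Yet the two data distributions merge as $\delta\to0$, however large $t$ is. This is why our definition of sharing includes floors.

### C. The special case of low-rank partial sharing

Let $P_i$ project onto the column space of $X_i$, and put $\kappa_i=s_i^4/(s_i^2+n+p_i)$.

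**Corollary II.2.** *Suppose that $\kappa_i\ge\kappa>0$ for all $i$, and that $\|k^{-1}\sum_i(P_i-P)\|\le1-\theta$ with $\theta>0$. With probability at least $1-Ce^{-n}$,*
$$\|\sin\Theta(\hat U,U)\|_F^2\le Cr\left\{\left(\frac{n}{k\theta\kappa}+\frac{n^2}{k\theta^2\kappa^2}\right)\wedge1\right\}.$$

For two matrices with orthogonal unshared vectors and a common floor $s$, the bound is of order $\{nr(s^2+p_1+p_2)/s^4\}\wedge r$. This is the oracle rate of [2], with the floor in place of the gap.

For growing $k$, consistency needs only $\theta\kappa\gg n/\sqrt k$. The shared signal may thus lie far below the single-matrix threshold $\kappa\asymp n$ in every matrix, while the unshared singular values are arbitrarily large. We do not claim optimality on this subclass. For two strong low-rank matrices and small $\theta$, the bound of [7] is sharper.

### D. Technical tool for the upper bound

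**Proposition 1.** *Let $B$ be a fixed tuple and $\Xi$ a sub-Gaussian tuple of symmetric $n\times n$ matrices. With probability at least $1-e^{-n}$, simultaneously for all $S\in\mathbb R^{n\times n}$,*
$$|\mathcal L_{B,\Xi}(S)|\le C\sqrt n\,\|S\|_F\,\mathcal L_B(S)^{1/2}.$$

Cauchy–Schwarz alone would give $\sqrt{nk}$ in place of $\sqrt n$. The proof splits $S$ by the size of its eigenvalues, adapting the truncation method for Sobolev inequalities [11]. The form $\mathcal L_B$ is also used in numerical block diagonalization [12].

## III. Tracing Shared Singular Vectors without an Eigen-Gap

The estimator first converts the data into two independent symmetric tuples with the same mean. It then removes most of the noise from their commutator form and searches the result for the eigenvalues of the shared vectors. A semidefinite program assembles the subspace.

### A. Reduction to symmetric matrices

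Consider the padded signal
$$\tilde X_i=\begin{pmatrix}X_i&\sqrt{N_i}\,I_n&0\\0&0&\sqrt{s_i^2+N_i}\end{pmatrix}.$$
Form $\tilde Y_i$ by replacing $X_i$ with $Y_i$ and adding simulated independent $N(0,1)$ noise to all other entries. Let $G_i$ be a fresh standard Gaussian matrix. Then $\tilde Y_i^\pm=\tilde Y_i\pm G_i$ are independent observations of $\tilde X_i$ with noise variance 2.

Put $F_i(Y)=(YY^T+N_iI)^{1/2}$. Define $A_i^\pm$ as the upper-left $n\times n$ block of $F_i(\tilde Y_i^\pm)$, minus the last diagonal entry of $F_i(\tilde Y_i^\pm)$ times $I_n$. The added row records where the noise moves a singular value equal to the floor. Write $M_i=\mathbb EA_i^\pm$ and $E_i^\pm=A_i^\pm-M_i$.

**Proposition 2.**

1. *We have $E_i^\pm=\Xi_i^\pm-\xi_i^\pm I$, where $(\Xi_i^+,\xi_i^+)_i$ and $(\Xi_i^-,\xi_i^-)_i$ are independent and sub-Gaussian.*
2. *Each $u_j$ is an eigenvector of every $M_i$, and $a^{(j)}:=a_M(u_j)$ lies in $[0,\infty)^k$.*
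3. *For all $a\in[0,\infty)^k$, the matrix $H_M(a)$ commutes with $P_\perp$ and satisfies $H_M(a)\succeq\frac14\Delta^2P_\perp$.*

The bias of this nonlinear transformation changes eigenvalues but preserves eigenvectors. A related alignment of the bias is used for spectral projectors in [13].

### B. A randomized search

Lowest eigenvectors of $H_B(a)$ are a known source of approximate common eigenvectors [14]. The difficulty is to choose $a$ when there are many matrices. We draw its coordinates one at a time.

**Algorithm 1: One tracing pass**

*Input:* symmetric $n\times n$ matrices $B_1,\dots,B_m$ and $\varepsilon>0$.

1. Set $\beta=4\log(2n)/\varepsilon$ and $K_0=0$.
2. For $i=1,\dots,m$:
   - Put $\rho_i=e^{-\beta K_{i-1}}/\operatorname{tr}e^{-\beta K_{i-1}}$.
   - From an orthonormal eigenbasis of $B_i$, select a vector $v$ with probability $v^T\rho_iv$.
   - Draw $y_i\sim N(v^TB_iv,\,1/(2\beta))$ and set $K_i=K_{i-1}+(B_i-y_iI)^2$.
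3. Return a unit eigenvector $w$ for the smallest eigenvalue of $K_m$.

**Proposition 3.** *Fix a unit vector $u$ with $V_B(u)\le\varepsilon$. With probability at least $(2n)^{-5}$, the output satisfies $\mathcal L_B(wu^T)\le4\varepsilon$.*

The update of $\rho_i$ is the Bayes rule for density matrices of Warmuth and Kuzmin [15], and the analysis uses the Golden–Thompson method of Ahlswede and Winter [16]. Brandão and Harrow [17] give related searches with additive guarantees.

### C. The estimator

Fix a sufficiently large absolute constant $C_*$ and put
$$\eta=C_*n\sqrt k,\qquad \epsilon_\tau=\sqrt{C_*n/\tau}+\eta/\tau.$$
Let $\hat H(a)$ be the symmetric part of $\sum_i(A_i^+-a_iI)(A_i^--a_iI)$, and let
$$\hat D_\tau(a)=I-\tau(\hat H(a)+\tau I)^{-1}.$$

**Algorithm 2: Estimating the shared subspace**

1. Form $A^+$ and $A^-$.
2. Find a tuple $B$ of at most $n^2$ symmetric matrices such that
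$$|\mathcal L_{A^+,A^-}(S)-\mathcal L_B(S)|\le\tfrac12\mathcal L_B(S)+\eta\|S\|_F^2\quad\text{for all }S\in\mathbb R^{n\times n}.\tag{6}$$
3. Run Algorithm 1 on $B$ with $\varepsilon=2\eta$, independently $(2n)^6$ times. For each output $w$, let $a$ be the coordinatewise positive part of $a_{A^+}(w)$. Add $a$ to a list $\mathbb A$ if $\|a-a_{A^+}(w)\|\le7\sqrt\eta$.
4. For each $\tau\in\{16\eta,32\eta,64\eta,\dots\}$ with $\tau\le2\sum_i\|A_i^+\|^2+2k\eta$, look for a symmetric $Q$ with
$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q=n-r,\qquad Q\preceq8\hat D_\tau(a)^2+33\epsilon_\tau^2I\quad\text{for all }a\in\mathbb A.\tag{7}$$
5. Take a solution for the largest feasible $\tau$. Return its $r$ lowest eigenvectors as $\hat U$.

If a step cannot be completed, return any element of $\mathbb O(n,r)$.

Step 2 is a semidefinite program. Indeed, $\mathcal L_B$ is linear in $\sum_l\mathrm{vec}(B_l)\mathrm{vec}(B_l)^T$, which ranges over all positive semidefinite operators on symmetric matrices. This step supplies the gain of $\sqrt k$: the residual $V_{A^+}(u_j)$ can be of order $nk$, whereas we will show that $V_B(u_j)\le2\eta$.

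By polynomial time we mean polynomially many random draws, eigendecompositions and semidefinite programs of polynomial size. The polynomial is in $n$, $\sum_ip_i$ and $\log(2+\max_i\|A_i^+\|)$. The proof shows that (6) and the last constraint in (7) hold with slack.

## IV. Discussion

Theorem II.1 shows that shared singular vectors can be found without any spectral ordering, and it removes the orthogonality requirement from the tracing problem of [2].

Several limitations remain. The reduction in Section III-A needs Gaussian noise of known variance, whereas [2] allows sub-Gaussian noise. The running time is a polynomial of high degree, so the estimator is not yet practical. The lower bound uses full-rank signals, and faster rates can hold on smaller classes. Finally, as in [2], the matrices share individual singular vectors. We do not treat a shared invariant subspace within which the singular vectors rotate from one matrix to another.

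## Appendix: Proof of Theoretical Results

### A. Proof of the theorem and corollary

We use two lemmas, proved in Part C.

**Lemma A.1.** *If $C_*$ is large enough, the following hold with probability at least $1-Ce^{-n}$.*

*(a) $\sum_i\|E_i^+\|^2\le k\eta$, and $\|a_{A^+}(w)-a_M(w)\|\le\sqrt\eta$ for all unit $w$.*

*(b) $|\mathcal L_{A^+,A^-}(S)-\mathcal L_M(S)|\le\frac14\mathcal L_M(S)+\frac12\eta\|S\|_F^2$ for all $S$.*

*(c) Whenever $\|a-a_M(w)\|\le8\sqrt\eta$ for some unit $w$, we have $\pm(\hat H(a)-H_M(a))\preceq\epsilon_\tau(H_M(a)+\tau I)$ for all $\tau>0$.*

**Lemma A.2.** *Let $G_1,\dots,G_k$ be independent standard Gaussian elements of the space of symmetric $m\times m$ matrices with the Frobenius inner product. Suppose $m\ge C$ and $2\le k\le4m^2$. There is an absolute $b>0$ such that, with probability at least $3/4$,*
$$\max_i\|G_i\|\le C\sqrt m\qquad\text{and}\qquad\min_{\|w\|=1}V_G(w)\ge b^2k(m-1).$$

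**Proof of Theorem II.1, upper bound.** Work on the event of Lemma A.1. We may assume $\Delta^2\ge64\eta$, since otherwise $\psi(\Delta)\ge c$ and (4) is trivial.

*The fitted tuple.* By (b), the tuple $M$ satisfies (6), so Step 2 succeeds. For any solution $B$, combining (6) with (b) gives
$$\mathcal L_B(S)\le3\mathcal L_M(S)+4\eta\|S\|_F^2,\qquad \mathcal L_M(S)\le3\mathcal L_B(S)+4\eta\|S\|_F^2.\tag{8}$$
Since $\mathcal L_M(u_ju_j^T)=0$, equations (2) and (8) give $V_B(u_j)\le2\eta$.

*The list.* Condition on $A^\pm$ and $B$, and apply Proposition 3. Except with probability $re^{-2n}\le e^{-n}$, each $j$ has a run whose output satisfies $\mathcal L_B(wu_j^T)\le8\eta$. For that output, (2) and (8) give
$$\|a_M(w)-a^{(j)}\|^2\le\mathcal L_M(wu_j^T)\le28\eta.$$
By (a), $\|a_{A^+}(w)-a^{(j)}\|\le7\sqrt\eta$. Taking the positive part is the projection onto $[0,\infty)^k$, a convex set containing $a^{(j)}$. The output therefore passes the test in Step 3, and
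$$\text{for each $j$ there is }a\in\mathbb A\text{ with }\|a-a^{(j)}\|^2\le49\eta.\tag{9}$$

Every listed $a$ is within $8\sqrt\eta$ of some $a_M(w)$, by the test and (a). Thus (c) applies to the whole list. For $\tau\ge16\eta$ we have $\epsilon_\tau\le1/2$ and
$$(1-\epsilon_\tau)(H_M(a)+\tau I)\preceq\hat H(a)+\tau I\preceq(1+\epsilon_\tau)(H_M(a)+\tau I).$$
Put $D_\tau(a)=I-\tau(H_M(a)+\tau I)^{-1}$. Inverting these inequalities gives
$$\|\hat D_\tau(a)-D_\tau(a)\|\le2\epsilon_\tau\qquad(a\in\mathbb A).\tag{10}$$

*Feasibility.* Suppose $16\eta\le\tau\le\Delta^2/4$. By Proposition 2, $\|P_\perp x\|\le2\|D_\tau(a)x\|$ for all $x$ and all $a\in\mathbb A$. By (10),
$$\|P_\perp x\|^2\le8\|\hat D_\tau(a)x\|^2+32\epsilon_\tau^2\|x\|^2.$$
Hence $Q=P_\perp$ satisfies (7). Moreover,
$$\Delta^2/4\le\|H_M(0)\|\le2\sum_i\|A_i^+\|^2+2k\eta,$$
so the grid contains a point of $(\Delta^2/8,\Delta^2/4]$. The selected $\tau$ is therefore at least $\Delta^2/8$.

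*Accuracy.* Let $(\tau,Q)$ be the selected pair. For each $j$ choose $a$ as in (9). Since $H_M(a)u_j=\|a-a^{(j)}\|^2u_j$,
$$\|\hat D_\tau(a)u_j\|\le49\eta/\tau+2\epsilon_\tau\le51\epsilon_\tau.$$
By (7), $u_j^TQu_j\le C\epsilon_\tau^2$, and so $\operatorname{tr}(QP)\le Cr\epsilon_\tau^2$.

The matrix $\Pi=I-Q$ satisfies $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi=r$. This gives $\|\Pi-P\|_F^2\le2\operatorname{tr}(QP)$. As $\hat U\hat U^T$ is a nearest rank-$r$ projector to $\Pi$,
$$\|\sin\Theta(\hat U,U)\|_F^2=\tfrac12\|\hat U\hat U^T-P\|_F^2\le2\|\Pi-P\|_F^2\le Cr\Big(\frac n{\Delta^2}+\frac{n^2k}{\Delta^4}\Big).\qquad\square$$

**Proof of Theorem II.1, lower bound.** Put $m=n-r$ and $\rho=4t^2/(b^2k(m-1))$. Given $U$, draw independent standard Gaussian symmetric $n\times n$ matrices $G_i$ and set
$$W_i=\sqrt\rho\,P_\perp G_iP_\perp,\qquad X_i=\big(LI+W_i\quad 0_{n\times(p_i-n)}\big),$$
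where $L\ge\max_is_i$ is a large deterministic number. The columns of $U$ are shared.

Apply Lemma A.2 on the range of $P_\perp$. With probability at least $3/4$, we have $\|W_i\|\le C\sqrt{\rho m}$ for all $i$, and $V_W(w)\ge4t^2$ for all unit $w\perp U$. On this event and for large $L$, the matrix $T_i-W_i$ is within $N_i/L$ of a multiple of $I$ in spectral norm. Thus $\Delta(X)\ge2t-\sum_iN_i/L\ge t$, and $X\in\mathscr D_{r,t}$.

Let $\mathbb P_U$ be the law of the data after averaging over the $G_i$. The symmetric parts of the first $n\times n$ blocks form a sufficient statistic. After subtracting $LI$, they are independent centered Gaussians with covariance $I+\rho\mathcal P_U$, where $\mathcal P_U$ is the projector $S\mapsto P_\perp SP_\perp$ on symmetric matrices. These projectors have the same rank for all $U$, and
$$\|\mathcal P_U-\mathcal P_{U'}\|_F\le\|P_\perp\otimes P_\perp-P'_\perp\otimes P'_\perp\|_F\le2\sqrt n\,\|P-P'\|_F.$$
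The Gaussian divergence formula gives
$$\mathrm{KL}(\mathbb P_U\|\mathbb P_{U'})=\frac{k\rho^2}{4(1+\rho)}\|\mathcal P_U-\mathcal P_{U'}\|_F^2\le\frac{2nk\rho^2}{1+\rho}\|\sin\Theta(U,U')\|_F^2.$$

We use the standard local packing that follows from the metric entropy of the Grassmannian [18]. There is $c_0>0$ such that, for $r\le n/2$ and $0<\delta\le c_0$, at least $e^{nr}$ subspaces have pairwise Frobenius $\sin\Theta$ distances in $[c_0\delta\sqrt r,\ \delta\sqrt r]$. Choose
$$\delta^2=c_0^2\wedge\frac{1+\rho}{8k\rho^2}\asymp\psi(t).$$
All pairwise divergences are then at most $nr/4$. By Fano's inequality, any estimator has error at least $c_0\delta\sqrt r/2$ with probability at least $1/2$ under some $\mathbb P_U$. Discarding the event $X\notin\mathscr D_{r,t}$ costs at most $1/4$, which proves (5). $\square$

**Proof of Corollary II.2.** On the range of $I-P_i$, the matrix $T_i$ acts as the scalar $\sqrt{N_i}-\sqrt{s_i^2+N_i}\le-\sqrt{\kappa_i}/40$. Hence $\|T_iw-a_iw\|^2\ge\kappa\|(I-P_i)w\|^2/1600$ whenever $a_i\ge0$. Summing over $i$ for unit $w\perp U$ gives $\Delta^2\ge k\theta\kappa/1600$. Now apply (4). $\square$

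### B. Proof of propositions

**Lemma A.3.** *Let $\xi$ be sub-Gaussian in $\mathbb R^q$, and let $\Phi:\mathbb R^d\to\mathbb R^q$ be a polynomial map of degree at most 4. With probability at least $1-e^{-d}$,*
$$|\langle\Phi(x),\xi\rangle|\le C\sqrt d\,\|\Phi(x)\|\qquad\text{for all }x\in\mathbb R^d.$$

The constant depends neither on $q$ nor on the coefficients of $\Phi$. The proof is in Part C.

**Proof of Proposition 1.** It suffices to treat symmetric $S$. The general case follows by applying the symmetric case in dimension $2n$ to $\mathrm{diag}(B_i,B_i)$, $\mathrm{diag}(\Xi_i,\Xi_i)$ and $\left(\begin{smallmatrix}0&S\\S^T&0\end{smallmatrix}\right)$.

Let $\Phi(R,R')=([[B_i,R],R'])_i$. If $R$ and $R'$ have rank at most $m$, write each as the product of an $n\times m$ and an $m\times n$ matrix. Then $\Phi$ is a polynomial of degree 4 in $4nm$ variables. By Lemma A.3 and a union bound over $m$, with probability at least $1-e^{-n}$,
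$$|\langle\Phi(R,R'),\Xi\rangle|\le C\sqrt{nm}\,\|\Phi(R,R')\|_F\tag{11}$$
for all $m\le n$ and all such $R,R'$.

For $l\in\mathbb Z$, let $f_l$ be the continuous odd function that is zero on $[0,2^l]$, equals $x$ on $[2^{l+1},\infty)$, and is linear in between. Put $g_l=f_l-f_{l+1}$ and $h_l=f_l+f_{l+1}$. Then $h_l$ is 4-Lipschitz, $|g_l|\le2^{l+1}$, and $g_l$ vanishes outside $J_l=\{x:2^l<|x|<2^{l+2}\}$. Telescoping $(f_l(x)-f_l(y))^2$ gives
$$(x-y)^2=\sum_l\big(h_l(x)-h_l(y)\big)\big(g_l(x)-g_l(y)\big).$$

Write all matrices in an eigenbasis of $S$, with eigenvalues $\lambda_a$. The last identity yields
$$\mathcal L_{B,\Xi}(S)=\sum_{i,a,b}(B_i)_{ab}(\Xi_i)_{ab}(\lambda_a-\lambda_b)^2=\sum_l\big\langle\Phi(h_l(S),g_l(S)),\Xi\big\rangle,$$
with finitely many nonzero terms. Define
$$m_l=\#\{a:|\lambda_a|>2^l\},\qquad \mathcal E_l=\sum_i\ \sum_{a,b:\ \lambda_a\in J_l\text{ or }\lambda_b\in J_l}(B_i)_{ab}^2(\lambda_a-\lambda_b)^2.$$
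Both $h_l(S)$ and $g_l(S)$ have rank at most $m_l$, and $\|\Phi(h_l(S),g_l(S))\|_F\le2^{l+4}\sqrt{\mathcal E_l}$.

Each real number lies in at most two of the sets $J_l$, so $\sum_l\mathcal E_l\le4\mathcal L_B(S)$. Summing a geometric series for each eigenvalue gives $\sum_l4^lm_l\le\frac43\|S\|_F^2$. By (11) and Cauchy–Schwarz,
$$|\mathcal L_{B,\Xi}(S)|\le C\sqrt n\sum_l2^l\sqrt{m_l\mathcal E_l}\le C\sqrt n\,\|S\|_F\,\mathcal L_B(S)^{1/2}.\qquad\square$$

**Proof of Proposition 2.** Drop the index $i$. Let $\phi(x)=\sqrt{1+x^2}$ and $\mathcal H(Y)=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Then $F(Y)$ is the upper-left block of $\sqrt N\,\phi(\mathcal H(Y)/\sqrt N)$.

A 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in Frobenius norm. Thus $F$ is $\sqrt2$-Lipschitz. Gaussian concentration shows that $F(\tilde Y^\pm)-\mathbb EF(\tilde Y^\pm)$ is sub-Gaussian. Independence across indices and signs gives part 1.

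To control the mean, note that $\phi''(x)=(1+x^2)^{-3/2}$ is a Gamma mixture of the functions $e^{-\lambda x^2}$. It is therefore the characteristic function of a symmetric random variable $\zeta$, and
$$\phi(x)=1+\mathbb E\big[(1-\cos\zeta x)/\zeta^2\big].$$
By Duhamel's formula, the second derivative of $A\mapsto\cos(\zeta A)$ on symmetric matrices, in directions $J$ and $J'$, has spectral norm at most $\zeta^2\|J\|\|J'\|$. Consequently the derivative of $F$ satisfies
$$\|dF(Y+W)[J]-dF(Y)[J]\|\le\|W\|\,\|J\|/\sqrt N.\tag{12}$$
For the noise $W=\tilde Y^\pm-\tilde X$,
$$\mathbb E\|W\|\le\sqrt2\big(\sqrt{n+1}+\sqrt{n+p+1}\big)\le0.18\sqrt N.$$

We have $F(OYO')=OF(Y)O^T$ for orthogonal $O,O'$. We may therefore take $\tilde X=(\mathrm{diag}(d_1,\dots,d_{n+1})\ \ 0)$, where the left basis consists of an eigenbasis of $XX^T$ and the added coordinate. All $d_a\ge\sqrt N$, and $T$ has eigenvalues $d_a-d_{n+1}$ for $a\le n$. Changing the signs of row $a$ and column $a$ preserves the law of $\tilde X+W$. Hence $\mathbb EF(\tilde X+W)=\mathrm{diag}(\mu_1,\dots,\mu_{n+1})$.

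Exchanging $d_a$ and $d_b$ exchanges $\mu_a$ and $\mu_b$. Join the exchanged matrix to $\tilde X$ by the segment $\tilde X(z)$, $0\le z\le1$. Its velocity is $(d_a-d_b)J$, where $J=(e_ae_a^T-e_be_b^T\ \ 0)$. Thus
$$\mu_a-\mu_b=(d_a-d_b)\int_0^1\mathbb E\big(dF(\tilde X(z)+W)[J]\big)_{aa}\,dz.$$
Without $W$, the integrand is $d/\sqrt{d^2+N}$ for some $d\ge\sqrt N$, so it lies in $[1/\sqrt2,1]$. By (12), with $W$ it lies in $[1/2,2]$.

The eigenvalues of $M$ are $\mu_a-\mu_{n+1}$. By linear interpolation, $M_i=\varphi_i(T_i)$ for an increasing bijection $\varphi_i$ of $\mathbb R$ with $\varphi_i(0)=0$ and slopes in $[1/2,2]$. This proves part 2, and hence the commutation in part 3. Finally, for $a_i\ge0$ we have $\varphi_i^{-1}(a_i)\ge0$ and
$$\|M_iw-a_iw\|\ge\tfrac12\|T_iw-\varphi_i^{-1}(a_i)w\|.$$
Squaring, summing and using (3) completes part 3. $\square$

**Proof of Proposition 3.** Put $a=a_B(u)$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. The conditional density of $y_i$ given the past is therefore
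$$\sqrt{\beta/\pi}\,\operatorname{tr}\big(\rho_ie^{-\beta(B_i-y_iI)^2}\big)\ge\sqrt{\beta/\pi}\,\frac{\operatorname{tr}e^{-\beta K_i}}{\operatorname{tr}e^{-\beta K_{i-1}}}.$$
Multiply over $i$. Since $K_m=H_B(y)$ and $\operatorname{tr}e^{-\beta K_m}\ge e^{-\beta u^TK_mu}$, identity (1) shows that the density of $y$ is at least
$$n^{-1}e^{-\beta\varepsilon}\,(\beta/\pi)^{m/2}e^{-\beta\|y-a\|^2}.$$
This is $n^{-1}(2n)^{-4}$ times the density of $N(a,I/(2\beta))$. The output depends only on $y$, so it suffices to prove success with probability $1/2$ under this Gaussian law.

Let $H=H_B(a)$ and $R=\sum_i(y_i-a_i)(B_i-a_iI)$. Under the Gaussian law, the matrices
$$\exp\Big\{\beta(y_i-a_i)(B_i-a_iI)-\tfrac\beta4(B_i-a_iI)^2\Big\}$$
are independent with mean $I$. Applying Golden–Thompson one summand at a time gives $\mathbb E\operatorname{tr}e^{\beta(R-H/4)}\le n$. By Markov's inequality, $R\preceq H/4+\varepsilon I/4$ with probability at least $1/2$.

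Now $K_m=H-2R+\|y-a\|^2I$ and $u^TRu=0$. Since $w$ minimizes the quadratic form of $K_m$,
$$w^THw\le u^THu+2w^TRw\le\varepsilon+\tfrac12w^THw+\tfrac12\varepsilon.$$
Thus $w^THw\le3\varepsilon$. By (1) and (2), $\mathcal L_B(wu^T)=V_B(u)+w^THw\le4\varepsilon$. $\square$

### C. Proof of technical lemmas

**Proof of Lemma A.1.** Let $(R_i)_i$ be a polynomial function of degree at most 4 in $d$ variables, with every $R_i$ of rank at most one. Then $|\operatorname{tr}R_i|\le\|R_i\|_F$. Apply Lemma A.3 to the map $(R_i,-\operatorname{tr}R_i)_i$ and the vector $(\Xi_i^\pm,\xi_i^\pm)_i$. For either sign, with probability at least $1-e^{-d}$, uniformly in the variables,
$$\Big|\sum_i\langle R_i,E_i^\pm\rangle\Big|\le C\sqrt d\,\Big(\sum_i\|R_i\|_F^2\Big)^{1/2}.$$
We use four choices. The conclusions hold for all unit $x$ and $w$.

- Taking $R_i=z_ix_i^T$, with $d=2nk$, gives
$$\sum_i\|E_i^\pm\|^2\le Cnk.\tag{13}$$
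- Taking $R_i=c_ixx^T$, with $d=n+k$, gives
$$\|a_{E^\pm}(x)\|\le C\sqrt{n+k}.\tag{14}$$
- Taking $R_i=(M_i-(w^TM_iw)I)xx^T$, with $d=2n$, gives
$$\Big|\sum_i\big\langle(M_i-(w^TM_iw)I)x,\,E_i^\pm x\big\rangle\Big|\le C\sqrt n\,\big(x^TH_M(a_M(w))x\big)^{1/2}.\tag{15}$$
- Conditioning on $E^+$ and taking $R_i=E_i^+xx^T$, with $d=n$, gives together with (13)
$$\Big|\sum_i\langle E_i^+x,E_i^-x\rangle\Big|\le Cn\sqrt k.\tag{16}$$

Since $k\le n^2$, we have $n+k\le2n\sqrt k=2\eta/C_*$. Part (a) follows from (13) and (14).

For (b), expand
$$\mathcal L_{A^+,A^-}-\mathcal L_M=\mathcal L_{M,\Xi^+}+\mathcal L_{M,\Xi^-}+\mathcal L_{E^+,\Xi^-}.$$
Apply Proposition 1 to each term, conditioning on $E^+$ in the last. By (13), $\mathcal L_{E^+}(S)\le Cnk\|S\|_F^2$. The absolute value of the sum is thus at most
$$C\sqrt n\,\|S\|_F\mathcal L_M(S)^{1/2}+Cn\sqrt k\,\|S\|_F^2\le\tfrac14\mathcal L_M(S)+\tfrac12\eta\|S\|_F^2.$$

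For (c), fix a unit vector $x$ and put $h=x^TH_M(a)x$. We have
$$x^T\hat H(a)x-h=\sum_i\big\langle(M_i-a_iI)x,(E_i^++E_i^-)x\big\rangle+\sum_i\langle E_i^+x,E_i^-x\rangle.$$
By (14), replacing $a$ with $a_M(w)$ in the first sum changes it by at most $C\sqrt{\eta(n+k)}$. The triangle inequality gives $(x^TH_M(a_M(w))x)^{1/2}\le\sqrt h+8\sqrt\eta$. Using (15) and (16), for large $C_*$,
$$|x^T\hat H(a)x-h|\le C\sqrt{nh}+C\sqrt{\eta(n+k)}+Cn\sqrt k\le\sqrt{C_*nh}+\eta\le\epsilon_\tau(h+\tau).\qquad\square$$

**Proof of Lemma A.2.** The norm bound fails with probability at most $ke^{-m}$. When it holds, the function
$$V_G(w)^{1/2}=\Big(\sum_i\|(I-ww^T)G_iw\|^2\Big)^{1/2}$$
is $C\sqrt{km}$-Lipschitz on the sphere.

Put $\nu=k(m-1)$. For fixed $w$, the variable $2V_G(w)$ is $\chi^2_\nu$. The bound $\mathbb P(\chi_\nu^2\le x\nu)\le(ex)^{\nu/2}$ gives $\mathbb P(V_G(w)\le4b^2\nu)\le(5b)^\nu$. Take a net of the sphere with mesh $cb$ and at most $(C/b)^m$ points. Since $\nu\ge3m/2$, the union bound over the net is at most $(C/b)^m(5b)^{3m/2}\le2^{-m}$ for small $b$. The Lipschitz bound then gives $V_G(w)^{1/2}\ge b\sqrt\nu$ everywhere. Finally, $ke^{-m}+2^{-m}\le1/4$ for large $m$. $\square$

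**Proof of Lemma A.3.** Let $\mathcal V=\{\Phi(x)/\|\Phi(x)\|:\Phi(x)\ne0\}$. Membership of a point $g$ in the half-space $\{g:\langle g,\Phi(x)\rangle>0\}$ is decided by the sign of a polynomial of degree at most 4 in $d$ parameters. These half-spaces therefore have VC dimension at most $Cd$ [19]. It follows that their indicators have $\delta$-covering number at most $(2/\delta)^{Cd}$ in $L^2$ of any probability measure [20, Theorem 8.3.18].

Under the standard Gaussian measure, the squared $L^2$ distance between half-spaces with unit normals $v,v'$ is $\angle(v,v')/\pi\ge\|v-v'\|/\pi$. Hence $\mathcal V$ has Euclidean $\delta$-covering number at most $(C/\delta)^{Cd}$. Apply the tail form of Dudley's inequality [20, Theorem 8.1.6] on $\mathcal V\cup\{0\}$. It gives $\sup_{v\in\mathcal V}|\langle v,\xi\rangle|\le C(\sqrt d+z)$ with probability at least $1-2e^{-z^2}$. Take $z=\sqrt{2d}$. $\square$
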